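# On the Erasure of Rare Modes by Random Feature Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are expected to reproduce the weights of distant modes, because the score at intermediate noise levels determines these weights. We show that random feature score networks in high dimension miss rare modes by an exponential margin, and we determine the margin. The target is a mixture of two separated Gaussians in $\mathbb R^d$ at distance $2\mu$, one of which has a small weight $q$. A ReLU random feature model is trained by gradient flow, and the smaller of its width and its training time lies between $d^\ell$ and $d^{\ell+1}$. As $d\to\infty$, the rare mode is generated with probability
$$\exp\big(-\Theta(\min\{\mu^2,\ \ell\,q^{-1/\ell}\})\big),\qquad 3\le\ell\lesssim\log(1/q),$$
with universal constants, even with unlimited data. The correct weight is recovered once $\ell\gtrsim\log(1/q)(\log\log(1/q))^4$. For every polynomial budget, there is a product of such mixtures whose learned distribution is nearly singular to it. We also prove a version for arbitrary training algorithms: at polynomial width or polynomial norm, a small score matching loss itself forces the rare component to be erased.

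## 1 Introduction

Diffusion models [2, 3] learn a distribution by estimating the scores of its noisy versions and then integrating a reverse-time equation. Li, Li, Zhang and Bian [1] studied their generalization along the training dynamics, using a random feature score network trained by gradient flow. Their early-stopping bound has rates that do not depend on the dimension. For a two-mode Gaussian mixture, it deteriorates polynomially with the distance between the modes, an effect they call *modes shift*. In their experiments, distant modes are located correctly but weighted incorrectly.

The estimates of [1] are upper bounds, and they contain approximation errors and kernel norms that are not evaluated. They do not tell us with what probability a trained model generates a mode of weight $q$. This question matters for two reasons.

- In theory, the main known advantage of diffusion models over plain score matching is that they identify mixture weights [8–11]. The existing guarantees assume a well-specified family or a sufficiently small loss. Whether a generic network reaches that accuracy at polynomial cost is a separate matter.
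- In practice, rare modes represent minority groups, unusual images or metastable states, and samplers are observed to visit low-density regions seldom [15]. A model can lose such modes while its test loss looks excellent.

We answer the question for the network and the training algorithm of [1] in high dimension. The main results are the following.

- We identify the generated distribution at polynomial budgets. It is governed by a sampler whose score is a polynomial of degree $\ell$ (Theorem 1).
- We determine the modes shift effect from both sides (Theorem 2). The rare mode is generated with probability $e^{-\Theta(M)}$, and the KL divergence is $\Theta(qM)$, where $M=\min\{\mu^2,\ell q^{-1/\ell}\}$. The budget needed for the correct weight is $d^{\Theta(\log(1/q))}$, up to powers of $\log\log(1/q)$ in the exponent.
- We show that changing the optimizer does not help (Theorem 3). Every readout of polynomial width or norm with a small loss erases the rare component, whatever its shape.

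Section 2 reviews earlier work. Section 3 gives the formulation and the results, and Section 4 discusses their scope. Complete proofs are in Appendix A.

## 2 Related Work

- First, on generalization along training, [1] and [6] give upper bounds for random features and for wide two-layer networks, and [7] separates the time scales of generalization and memorization. The failure studied here persists with unlimited data, so it is unrelated to memorization.
- Second, on mode weights, plain score matching is inefficient for separated modes [8], and annealing removes this statistical obstruction [9, 11]. Dennehy et al. [10] bound the weight error by the diffusion score matching loss. Gradient dynamics for networks that contain the true mixture score are analyzed in [12, 14]. Nicoletti et al. [13] study how class imbalance affects the learning curves of random feature denoisers. To our knowledge, no earlier work gives the order of the generated weight for a generic network.
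- Third, on lazy models in high dimension, random features with $d^\ell\ll m\ll d^{\ell+1}$ neurons fit only polynomials of degree $\ell$ [16], and kernel gradient flow passes through similar stages [17]. Wang [19] finds such thresholds for the score risk, and Dogariu and Bruna [20] prove width lower bounds for shallow score networks. Latourelle-Vigeant et al. [18] analyze the sampler itself and show that its output is asymptotically Gaussian when $n\asymp d$. Theorem 1 applies the principle of [16] to the sampler at higher degrees. At these degrees the model can represent both modes, and their weights become the issue.
- Finally, on tools, we use Gaussian hypercontractivity [22], its derivation by stochastic calculus [23, 24], and Ingham's band-limited kernels [25]. Lemma 3 extends hypercontractivity to spans of polynomially many ReLU random features. An $L^4/L^2$ condition of this type is assumed in [19], where it is listed as open for random feature spans.

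## 3 Formulation and Results

### 3.1 Problem Formulation

We write $\gamma_d=\mathcal N(0,I_d)$, and $|\cdot|$ for the Euclidean or Frobenius norm.

**Forward perturbation.** The forward process is
$$dx=-x\,dt+\sqrt2\,dB_t,\qquad x(0)\sim p_0,\quad 0\le t\le T, \tag{1}$$
and $p_t$ is the law of $x(t)$.

**Reverse sampling.** A score model $s=(s_t)_{0\le t\le T}$ defines the sampler
$$dY_r=\big[Y_r+2s_{T-r}(Y_r)\big]dr+\sqrt2\,dB_r,\qquad Y_0\sim\gamma_d. \tag{2}$$
All score models below are measurable in $t$, and locally bounded and locally Lipschitz in $x$, uniformly in $t$. Let $\mathbb Q_s$ be the law of $Y$ restricted to the paths that do not explode by time $T$. Let $Q_s$ be its marginal at $r=T$. For a ReLU network there is no explosion, and $Q_s$ is the generated distribution.

**Loss objectives.** Put
$$\|h\|_*^2=\int_0^T\mathbb E_{p_t}|h_t|^2\,dt,\qquad \mathcal E(s)=\|s-\nabla\log p\|_*^2 .$$
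Thus $\mathcal E$ is the score matching loss with likelihood weighting [4]. Given i.i.d. samples $x_1,\dots,x_n\sim p_0$, the training loss is
$$\hat{\mathcal L}_n(s)=\frac1n\sum_{j=1}^n\int_0^T\mathbb E\big[\,|s_t|^2(x(t))+2\nabla\!\cdot s_t(x(t))\ \big|\ x(0)=x_j\big]\,dt .$$
By Gaussian integration by parts, this is the denoising objective [5] without its term that does not depend on $s$.

**Score networks.** We use the random feature model of [1], with weights shared across noise levels:
$$s_{t,\theta}(x)=\frac1{\sqrt m}\sum_{i=1}^m\theta_i\,\sigma\big(w_i^\top x+u_i^\top e(t)\big),\qquad\theta_i\in\mathbb R^d. \tag{3}$$
Here $\sigma$ is the ReLU and $e(t)=(1,t/T)$. The frozen weights $w_i\sim\mathcal N(0,I_d/d)$ and $u_i\sim\mathrm{Unif}[-\frac12,\frac12]^2$ are independent.

**Training.** The readout follows the gradient flow $\dot\theta=-\nabla_\theta\hat{\mathcal L}_n(s_\theta)$ from $\theta(0)=0$ up to time $\tau$. We write $\hat s=s_{\theta(\tau)}$ and $\hat Q=Q_{\hat s}$.

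**Definition 1 (budget).** Let $m,n,\tau$ depend on $d$, and put $N=\min\{m,\tau\}$. The training has *budget level* $\ell$ if, as $d\to\infty$,
$$N/d^{\ell}\to\infty,\qquad N/d^{\ell+1}\to0,\qquad n/N^2\to\infty .$$

For non-integer $\kappa$, this covers width $d^\kappa$ with arbitrarily long training, and training time $d^\kappa$ with arbitrarily large width. It also covers the early-stopping rule $m\asymp n$, $\tau\asymp n^{2/5}$ of [1] when $n=d^{5\kappa/2}$.

"With high probability" means with probability tending to one, over the features and the data, as $d\to\infty$.

### 3.2 Main Results

#### 3.2.1 The Generated Distribution at a Polynomial Budget

Call a law $\nu$ on $\mathbb R^k$ *admissible* if it has a positive density, finite moments of all orders, and $D_{\rm KL}(\nu\|\gamma_k)<\infty$. We consider targets $p_0=\nu\otimes\gamma_{d-k}$ and write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$. The model is rotation invariant, so the choice of coordinates is immaterial.

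Let $\nu_t$ be the law of $y(t)$. Let $g_t$ minimize $\mathbb E_{\nu_t}[|g|^2+2\nabla\cdot g]$ over polynomial vector fields of degree at most $\ell$. For $t>0$, this is the $L^2(\nu_t)$ projection of $\nabla\log\nu_t$. Its coefficients are continuous functions of the moments of $\nu_t$. Define
$$s^{(\ell)}_t(y,z)=(g_t(y),-z),\qquad\mathcal E_\ell=\mathcal E(s^{(\ell)}).$$
Neither $g_t$ nor $\mathcal E_\ell$ depends on $d$.

**Theorem 1.** *Fix an admissible $\nu$, a horizon $T$ and an integer $\ell\ge2$. At budget level $\ell$,*
$$\|\hat s-s^{(\ell)}\|_*\to0\qquad\text{and}\qquad\sup_E\big[\mathbb Q_{s^{(\ell)}}(E)-\mathbb Q_{\hat s}(E)\big]\to0$$
*in probability, where $E$ ranges over Borel sets of continuous paths.*

If the polynomial sampler does not explode, the second statement is convergence in total variation. In general, it determines the trained sampler up to the mass that explodes.

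**Proof sketch.** Polynomials of degree $\ell$ can be approximated with $|\theta|^2=O(d^\ell)$, so the flow reaches the loss $\mathcal E_\ell+o(1)$. Meanwhile $|\theta(\tau)|^2=O(N)$. After averaging over $z$, the derivatives of order $\ell+1$ of such a network have size $\sqrt{N/d^{\ell+1}}\to0$. The Pythagorean theorem then identifies $\hat s$, and a stopped change of measure identifies the sampler. See Appendix A.2.

#### 3.2.2 The Modes Shift Law

Now let $k=1$ and
$$\nu=(1-q)\,\mathcal N(-\mu,1)+q\,\mathcal N(\mu,1). \tag{4}$$
The generated weight of the rare mode is $\hat q=\hat Q(y>0)$. Put
$$\Lambda=\log(1/q),\qquad M=\min\{\mu^2,\ \ell q^{-1/\ell}\}.$$

**Theorem 2.** *There are universal constants $q_0,c_1,c_2,C_1,C_2>0$ with the following property. Fix $q\le q_0$, $\mu\ge\sqrt{C_1\Lambda}$, $T\ge\log(\mu/q)$ and $\ell\ge3$. At budget level $\ell$, each statement below holds with high probability.*

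*(i) (Erasure.) If $\ell\le c_1\Lambda$, then*
$$e^{-C_2M}\le\hat q\le e^{-c_2M}\le q^5,\qquad c_2\,qM\le D_{\rm KL}(p_0\|\hat Q)\le C_2\,qM .$$

*(ii) (The mode itself is learned.) Fix $t_0\le T$. Perturb a sample of the rare component up to time $t_0$, and run the trained sampler from that noise level. The KL divergence of the rare component relative to the law of the output is at most $C_2e^{2t_0}/(q\mu^2)$.*

*(iii) (Recovery.) If $\ell\ge C_2\Lambda(\log\Lambda)^4$, then $|\hat q/q-1|\le1/\Lambda$.*

**Proof sketch.** At noise level $t$ the modes are at distance $a=2\mu e^{-t}$, and this distance grows during sampling. The exact sampler chooses a mode near the speciation time [21], when $a^2\approx2\Lambda$. A polynomial of degree $\ell$ can fit the rare mode without harming the common one only when $a^2\gtrsim\ell q^{-1/\ell}$. By then, reaching the rare mode is a Gaussian tail event. The proof makes this precise in four steps.

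1. Explicit polynomials show that the integrated denoising error is $O(qM)$.
2. On the rare component the error is therefore $O(M)$. A change of measure gives $\hat q\ge e^{-O(M)}$.
3. On the common component the error is $O(qM)$. By hypercontractivity, the error accumulated along a path exceeds $\varepsilon M$ with probability at most $\exp(-c\varepsilon^{1/3}M)$. Changing measure up to that moment costs only $e^{O(\varepsilon M)}$, which gives the upper bound.
4. For (iii), we approximate the logistic function with a small *relative* error.

See Appendix A.3.

**Discussion on the bounds.**

- *Modes shift.* The generalization gap grows like $q\mu^2$ until $\mu^2\approx\ell q^{-1/\ell}$, and then saturates. Up to that point, it has the order of the gap of a model that ignores the rare mode.
- *Budget.* For fixed $\ell$ and distant modes, the weight $q$ is mapped to $\exp(-\Theta(q^{-1/\ell}))$. The budget level at which the weight becomes correct lies between $c_1\Lambda$ and $C_2\Lambda(\log\Lambda)^4$.
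- *Detection.* For large $\mu$, part (ii) shows that a reconstruction test on rare examples does not reveal the failure.

A single rare mode carries little mass. When the data have many rare attributes, almost every sample is affected.

**Corollary 1 (many rare attributes).** *Under the hypotheses of Theorem 2(i), replace (4) by the product of $k=\lceil q^{-2}\rceil$ copies of it. Then $\mathrm{TV}(p_0,\hat Q)\ge1-2q$ with high probability.*

The hypotheses can be met for any $\ell\ge3$ by taking $q$ small. The next result shows that, for very distant modes, the choice of mode does not depend on their shapes.

**Corollary 2 (arbitrary shapes).** *Let $q$ and $\ell$ be as in Theorem 2(i). Replace the two components of (4) by two fixed admissible laws on $\mathbb R$, translated by $-\mu$ and $\mu$. Fix $\mu_1>0$ with $\mu_1^2\ge\max\{C_1\Lambda,\ell q^{-1/\ell}\}$, and put $T=\log(\mu/q)$ and $t_1=\log(\mu/\mu_1)$. For every sufficiently large $\mu$, at budget level $\ell$ and with high probability,*
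$$\exp(-C_2\,\ell q^{-1/\ell})\le\mathbb Q_{\hat s}\big(y>0\text{ at noise level }t_1\big)\le\exp(-c_2\,\ell q^{-1/\ell}).$$

#### 3.2.3 Algorithm-Independent Erasure

We now allow any bounded measurable readout $t\mapsto\theta(t)$ in (3), obtained in any way. The target is
$$p_0=(1-q)\gamma_d+q\,p',\qquad 0<q\le\tfrac12,$$
where $p'$ is an arbitrary law on $\mathbb R^d$. All parameters may depend on $d$.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for $m\le\exp(d^{1/4})$.*

*(i) With high probability over the features, the following is true simultaneously for all $T,q,p'$, all $\kappa\ge1$ and all readouts. Put $L=\lceil3\kappa\rceil+1$. If*
$$\min\Big\{m,\ \frac1q\int_0^T|\theta(t)|^2dt\Big\}\le d^\kappa\qquad\text{and}\qquad\mathcal E(s)+q\le c^L,$$
*then for every Borel set $A$,*
$$Q_s(A)\le5\sqrt{\gamma_d(A)}+5\exp\big(-cL\,(\mathcal E(s)+q)^{-1/L}\big).$$

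*(ii) Let $p'=\mathcal N(\mu v,I_d)$ with $|v|=1$ and $0<\mu\le\sqrt d$. If $q\ge1/d$, $T\le d$ and $m\ge d^4$, then with high probability some readout has $\mathcal E(s)\le C\sqrt q$.*

For example, let $q=1/d$, $\mu=\sqrt d$ and $m=d^\kappa$ with $\kappa\ge4$ fixed. A loss $O(d^{-1/2})$ is attainable. For large $d$, every readout that attains it generates the half-space $\{v^\top x>\mu/2\}$ with probability at most $\exp(-d^{1/(9\kappa)})$. The true probability is about $1/d$.

**Proof sketch.** A small loss makes $s_t(x)+x$ small in $L^2(\gamma_d)$. Sums of ReLU units with nearly orthogonal directions obey the moment inequalities of polynomials of degree $L$. Step 3 above therefore applies to the network itself. See Appendix A.4.

**Remark 1.** Part (i) uses only that the first-layer directions are nearly orthogonal, with norms of order one and bounded biases. It also applies to a trained first layer that keeps these properties.

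## 4 Discussion

- *Relation to [1].* There is no contradiction with the upper bounds of [1], whose approximation terms and kernel norms depend on the target. Theorem 2 shows that these quantities are decisive even for two Gaussians. We fix an isotropic feature law, use likelihood weighting, and take the learned distribution to be the output of the sampler. Our mechanism is high-dimensional, and we do not claim that it explains the one-dimensional experiments of [1].
- *Relation to weight recovery.* Results such as [10] control the additive error in the weights, and that error is about $q$ here. Theorem 2 concerns the relative error. It shows that the loss stays at order $qM\gg q$, and that the KL divergence has the same order.
- *Limitations.* Theorems 1 and 2 let $d\to\infty$ with the other parameters fixed. For growing parameters we prove only the upper bound of Theorem 3. A factor $(\log\Lambda)^4$ separates erasure from recovery. Corollary 2 stops at noise level $t_1$ and does not control later transitions between non-Gaussian modes. Networks whose neurons align with the modes, and the probability flow ODE, are not covered. We report no experiments.

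## 5 Conclusion

A random feature diffusion model at budget level $\ell\lesssim\log(1/q)$ learns a distant mode of weight $q$, but generates it with probability $\exp(-\Theta(\ell q^{-1/\ell}))$. The reason is that the errors of a lazy network are hypercontractive, so a good fit to the bulk of the data traps the sampler there. More data does not remove the effect, and neither does a better optimizer for the readout. A natural next question is how much feature learning is needed to remove it.

## A Technical Results and Proofs

### A.1 Changes of Measure and Hypercontractivity

Throughout, $G$ is a standard normal variable with density $\varphi$. The Hermite polynomials are $\mathrm{He}_j$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. The norm $\|f\|_p$ is taken under the standard Gaussian measure. We write $\mathbb S$ for the path law of the stationary solution of (1).

Let $\psi(\rho,b)=\mathbb E\,\sigma(\rho G+b)$. Then $\partial_b^2\psi=\varphi(b/\rho)/\rho$, and for $j\ge1$,
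$$|\partial_b^j\psi(\rho,b)|=\rho^{1-j}\,\big|\mathbb E[\sigma'(\rho G+b)\mathrm{He}_{j-1}(G)]\big|\le\rho^{1-j}\sqrt{(j-1)!}. \tag{5}$$

**Lemma 1 (Girsanov).** *Run (2) with scores $s,s'$ from equivalent initial laws $\pi,\pi'$. Let $\zeta\le T$ be a stopping time that is at most the exit time from some ball. The two laws are equivalent on $\mathcal F_\zeta$, and the KL divergence of the first relative to the second equals*
$$D_{\rm KL}(\pi\|\pi')+\mathbb E_sI_\zeta,\qquad I_r=\int_0^r|s_{T-r'}-s'_{T-r'}|^2(Y_{r'})\,dr' .$$
*For globally Lipschitz scores one may take $\zeta=T$. Moreover, if $\pi=\pi'=\gamma_d$, then for all $\eta>0$ and all sets $E$ of continuous paths,*
$$\mathbb Q_{s'}(E)\ge\mathbb Q_s(E)-\mathbb Q_s(I_T\ge\eta)-\sqrt\eta. \tag{6}$$

*Proof.* The first two statements are Girsanov's theorem [26, §3.5]. For (6), stop when $|Y|\ge R$ or $I_r\ge\eta$. The event $E\cap\{\sup|Y|<R,\ I_T<\eta\}$ belongs to $\mathcal F_\zeta$. By Pinsker's inequality, its two probabilities differ by at most $\sqrt\eta$. Now let $R\to\infty$. ∎

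The exact score of (4) is Lipschitz. For this target and a network $s$, Lemma 1 gives the bound of [4]:
$$D_{\rm KL}(p_0\|Q_s)\le\mathcal E(s)+D_{\rm KL}(p_T\|\gamma_d). \tag{7}$$

**Lemma 2 (trapping).** *Run (2) with $s_t(x)=-x+f_t(x)$ from $\mathcal N(b,I_d)$, where $|b|\le1$. Suppose that*
$$\int_0^T\|f_t\|_p^2\,dt\le p^L\delta\qquad\text{for all }p\ge2 .$$
*Let $\lambda>0$ be such that $p_*:=e^{-1}(\lambda/\delta)^{1/L}\ge2$. Then for every Borel set $A$,*
$$\Pr(\text{explosion, or }Y_T\in A)\le e^{\lambda+1/2}\big(\gamma_d(A)+e^{-Lp_*/2}\big)^{1/2}.$$

*Proof.* Let $I_r=\int_0^r|f_{T-r'}(Y_{r'})|^2dr'$. Let $\zeta$ be the first time at which $I_r=\lambda$, capped at $T$. Since $\int_0^\zeta|f|\le\sqrt{\lambda T}$, there is no explosion up to time $\zeta$. The event in question is therefore contained in
$$E=\{I_\zeta=\lambda\}\cup\{\zeta=T,\ Y_T\in A\}\in\mathcal F_\zeta .$$
Novikov's condition holds up to $\zeta$. So on $\mathcal F_\zeta$, the sampler has density
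$$Z=Z_0\exp\Big(\sqrt2\int_0^\zeta f\cdot dB-I_\zeta\Big)$$
with respect to $\mathbb S$, where the initial density satisfies $\mathbb E_{\mathbb S}Z_0^2=e^{|b|^2}\le e$. The square $Z^2$ is the product of $Z_0^2e^{2I_\zeta}$ and an exponential martingale. Hence $\mathbb E_{\mathbb S}Z^2\le e^{1+2\lambda}$, and Cauchy–Schwarz gives $\Pr(E)\le e^{\lambda+1/2}\,\mathbb S(E)^{1/2}$.

Under $\mathbb S$, every $Y_r$ has law $\gamma_d$. By Minkowski's inequality, $\|I_T\|_{L^{p/2}(\mathbb S)}\le p^L\delta$. Markov's inequality with $p=p_*$ gives
$$\mathbb S(I_T\ge\lambda)\le(p_*^L\delta/\lambda)^{p_*/2}=e^{-Lp_*/2}.$$
Finally, $\mathbb S(Y_T\in A)=\gamma_d(A)$. ∎

**Lemma 3 (sums of ReLU units).** *Let $v_1,\dots,v_m$ be unit vectors with $|v_i^\top v_{i'}|\le\varrho\le1$ for $i\ne i'$, and let $L\ge2$ be an integer. Let*
$$f(x)=f_{\rm aff}(x)+\sum_{i=1}^mc_i\,\sigma(v_i^\top x+\beta_i),$$
*where $f_{\rm aff}$ is affine and the $c_i$ are vectors.*

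*(a) For $p\ge2$, $\ \|f\|_p^2\le p^L\big(\|f\|_2^2+(1+m\varrho^L)\sum_i|c_i|^2\big)$.*

*(b) If $m\varrho^L\le\frac12$ and all $|\beta_i|\le4$, then $\sum_i|c_i|^2\le C^L\|f\|_2^2$ for a universal $C$.*

*Proof.* Let $f_j$ be the Hermite component of $f$ of degree $j$. For $j\ge L$, Gershgorin's theorem places the eigenvalues of the matrix $((v_i^\top v_{i'})^j)_{i,i'}$ in $[1-m\varrho^L,\,1+m\varrho^L]$.

(a) Let $B$ be a Brownian motion and $U(r,x)=\mathbb Ef(x+B_{1-r})$. For $r<1$, the tensors $X_j(r)=\nabla^jU(r,B_r)$ are martingales with $dX_j=X_{j+1}\,dB$. Put $n_j(r)=(\mathbb E|X_j(r)|^p)^{2/p}$. Then $n_j(0)=j!\,\|f_j\|_2^2$. Itô's formula and Hölder's inequality give
$$\frac d{dr}\mathbb E|X_j|^p\le\frac{p(p-1)}2\,\mathbb E\big[|X_j|^{p-2}|X_{j+1}|^2\big]\le\frac{p(p-1)}2\,n_j^{p/2-1}n_{j+1}.$$
Hence $n_j(r)\le n_j(0)+p\int_0^rn_{j+1}$. (Where $n_j$ vanishes, replace $|X_j|^2$ by $|X_j|^2+\eta$ and let $\eta\to0$.) Iterating $L$ times,
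$$n_0(r)\le\sum_{j<L}p^j\|f_j\|_2^2+p^L\int_0^1\frac{(1-r')^{L-1}}{(L-1)!}\,n_L(r')\,dr' .$$
Now
$$X_L(r)=\sum_i\partial_b^L\psi\big(\sqrt{1-r},\,v_i^\top B_r+\beta_i\big)\;c_i\otimes v_i^{\otimes L}.$$
By (5) and the eigenvalue bound,
$$|X_L(r)|^2\le(L-1)!\,(1-r)^{1-L}(1+m\varrho^L)\sum_i|c_i|^2 .$$
Insert this bound and let $r\to1$.

(b) For $j\ge2$, two integrations by parts show that the coefficient of $h_j$ in $\sigma(\cdot+\beta)$ is
$$\hat\sigma_\beta(j)=\frac{\varphi(\beta)\,h_{j-2}(-\beta)}{\sqrt{j(j-1)}}.$$
The three-term recurrence gives $|h_{j-1}(x)|\le|x|\,|h_j(x)|+\sqrt2\,|h_{j+1}(x)|$ for $j\ge1$. Since $h_0=1$, induction yields $\max\{|h_j|,|h_{j+1}|\}\ge6^{-j}$ on $[-4,4]$. Thus $\hat\sigma_\beta(L)^2+\hat\sigma_\beta(L+1)^2\ge2C^{-L}$ for $|\beta|\le4$. For $j\ge L$, the eigenvalue bound gives $\|f_j\|_2^2\ge\frac12\sum_i|c_i|^2\hat\sigma_{\beta_i}(j)^2$. Add the cases $j=L$ and $j=L+1$. ∎

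To apply Lemma 3, fix $k\ge0$ and split $w_i=(w_i^y,w_i^z)\in\mathbb R^k\times\mathbb R^{d-k}$. If $m\le\exp(d^{1/4})$, then with high probability, for all $i\ne i'$,
$$|w_i^y|\le d^{-1/3},\qquad\tfrac12\le|w_i^z|\le2,\qquad|\langle w_i^z,w_{i'}^z\rangle|\le d^{-1/3}|w_i^z|\,|w_{i'}^z|. \tag{8}$$
Indeed, each of these $O(m^2)$ conditions fails with probability $\exp(-\Omega(d^{1/3}))$.

### A.2 The Generated Distribution at a Polynomial Budget

In this subsection, constants may depend on $\nu$, $T$ and $\ell$.

Let $(w,u)$ be one feature, $b=u^\top e(t)\in[-1,1]$ and $\rho=|x|/\sqrt d$. We use two identities. Since $(w,u)$ is symmetric and $\sigma(a)-\sigma(-a)=a$,
$$\mathbb E_{w,u}\big[-2d\,w\,\sigma(w^\top x+b)\big]=-x. \tag{9}$$
For a multi-index $\alpha\in\mathbb N^k$ with $|\alpha|=j$,
$$\mathbb E_w\big[d^{j/2}\,\mathrm{He}_\alpha(\sqrt d\,w^y)\,\sigma(w^\top x+b)\big]=y^\alpha\,\partial_b^j\psi(\rho,b). \tag{10}$$
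To see (10), shift the mean of $\sqrt d\,w^y$ by $\xi\in\mathbb R^k$. The expectation of the unit becomes $\psi(\rho,b+\xi^\top y/\sqrt d)$. Now apply $\partial_\xi^\alpha$ at $\xi=0$.

**Lemma 4 (approximation).** *Let $\ell\ge2$ and $m/d^\ell\to\infty$. For every fixed $\varepsilon>0$, there is $\theta^\circ$, depending only on the features, such that $|\theta^\circ|^2=O_P(d^\ell)$ and $\|s_{\theta^\circ}-s^{(\ell)}\|_*\le\varepsilon+o_P(1)$.*

*Proof.* The field $s^{(\ell)}+x$ is a sum of a fixed number of terms of the form $c(t)y^\alpha$ times a coordinate vector. Here $c$ is continuous and $j=|\alpha|\le\ell$.

Multiply (10) by a bounded function $\beta(u)$ and average over $u$. Under $p_t$, we have $\rho\to1$ in probability. Each positive or negative moment of $\rho$ is bounded for large $d$, uniformly in $t$. By (5) and the bound $\psi\le\rho+1$, the resulting function differs by $o(1)$ in $\|\cdot\|_*$ from $y^\alpha c_\beta(t)$, where
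$$c_\beta(t)=\mathbb E_u\big[\beta(u)\,\partial_b^j\psi(1,\,u_1+u_2t/T)\big].$$

The functions $c_\beta$ form a dense subspace of $L^2[0,T]$. To prove this, let $c$ be orthogonal to all of them. Then $\int_0^Tc(t)\,\partial_b^j\psi(1,u_1+u_2t/T)\,dt=0$ for all $u$ in the square. Differentiating $i$ times in $u_2$ at $u_2=0$ gives
$$\partial_b^{j+i}\psi(1,u_1)\int_0^Tc(t)\,t^i\,dt=0 .$$
No derivative of $\psi(1,\cdot)$ vanishes on an interval. So all moments of $c$ vanish, and $c=0$.

Together with (9), this yields a coefficient $a(w,u)\in\mathbb R^d$ with $\mathbb E|a|^4=O(d^{2\ell})$ such that $\bar s=\mathbb E[a\,\sigma(w^\top x+b)]$ satisfies $\|\bar s-s^{(\ell)}\|_*\le\varepsilon+o(1)$. Take $\theta_i^\circ=a(w_i,u_i)/\sqrt m$. Then $\mathbb E|\theta^\circ|^2=O(d^\ell)$. By independence and Cauchy–Schwarz, $\mathbb E\|s_{\theta^\circ}-\bar s\|_*^2=O(d^\ell/m)\to0$. ∎

**Proof of Theorem 1.** We write $\mathcal E(\theta)$ and $\hat{\mathcal L}_n(\theta)$ for the losses of $s_\theta$.

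*Step 1: sampling error.* Let $\phi=m^{-1/2}(\sigma(w_i^\top x+u_i^\top e(t)))_{i\le m}$. Then
$$\hat{\mathcal L}_n(\theta)=\operatorname{tr}(\theta\hat\Sigma\theta^\top)+2\langle\hat V,\theta\rangle,$$
where $\hat\Sigma$ and $\hat V$ are the sample means of $\int_0^T\mathbb E[\phi\phi^\top\mid x_j]\,dt$ and $\int_0^T\mathbb E[\nabla\phi\mid x_j]\,dt$. The moments $\mathbb E|\phi|^4$ and $\mathbb E|\nabla\phi|^2$ are bounded independently of $d$ and $m$. So both sample means are within $O_P(n^{-1/2})$, in Frobenius norm, of their expectations over the data. The expectation of $\hat{\mathcal L}_n(\theta)$ over the data is $\mathcal E(\theta)-\|\nabla\log p\|_*^2$, and the last term is finite because $D_{\rm KL}(\nu\|\gamma_k)<\infty$. Hence, for all $\theta$,
$$\big|\hat{\mathcal L}_n(\theta)+\|\nabla\log p\|_*^2-\mathcal E(\theta)\big|\le\Delta(1+|\theta|^2),\qquad\Delta=O_P(n^{-1/2})=o_P(1/N). \tag{11}$$

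*Step 2: coercivity when $N=m$.* Here $m\le d^{\ell+1}$ for large $d$. Assume (8) and fix $|y|\le d^{1/3}$. The function $z\mapsto(s_{t,\theta}-\nabla\log p_t)(y,z)$ has the form in Lemma 3, with $\varrho=d^{-1/3}$, $|\beta_i|\le4$ and $c_i=\theta_i|w_i^z|/\sqrt m$. Apply part (b) with $L=3\ell+4$. For large $d$, we have $\nu_t(|y|\le d^{1/3})\ge\frac12$ for all $t$. Therefore
$$\mathcal E(\theta)\ge c\,|\theta|^2/m\qquad\text{for all }\theta. \tag{12}$$

*Step 3: the flow.* Take $\theta^\circ$ from Lemma 4 with $\varepsilon<1$. Put $D=|\theta-\theta^\circ|^2$ along the flow, and $K=(\mathcal E_\ell^{1/2}+2)^2$. By convexity and (11), with high probability,
$$\tfrac12\dot D\le\hat{\mathcal L}_n(\theta^\circ)-\hat{\mathcal L}_n(\theta)\le K-\mathcal E(\theta)+2\Delta D. \tag{13}$$
If $N=\tau$, Grönwall's inequality gives $D(\tau)\le(|\theta^\circ|^2+2K\tau)e^{4\Delta\tau}$. If $N=m$, then (12) bounds the right side of (13) by $K+1-cD/(4m)$ with high probability, so $D=O_P(m)$ uniformly in time. In both cases,
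$$|\theta(\tau)|^2=O_P(N). \tag{14}$$
The training loss decreases along the flow. Integrating the first inequality in (13) therefore gives
$$\hat{\mathcal L}_n(\theta(\tau))\le\hat{\mathcal L}_n(\theta^\circ)+|\theta^\circ|^2/(2\tau).$$
By (11) and (14), $\mathcal E(\hat s)\le\mathcal E(\theta^\circ)+o_P(1)$. Since $\varepsilon$ is arbitrary,
$$\mathcal E(\hat s)\le\mathcal E_\ell+o_P(1). \tag{15}$$

*Step 4: the learned score.* Let $H_t(y)$ be the average over $z\sim\gamma_{d-k}$ of the first $k$ coordinates of $\hat s_t(y,z)$. Explicitly,
$$H_t(y)=\frac1{\sqrt m}\sum_i\theta_i^y\;\psi\big(|w_i^z|,\ \langle w_i^y,y\rangle+u_i^\top e(t)\big).$$
By (5), Cauchy–Schwarz and (14),
$$\sup_{t,y}|\nabla^{\ell+1}H_t(y)|^2\le C\,|\theta(\tau)|^2\cdot\frac1m\sum_i\frac{|w_i^y|^{2\ell+2}}{|w_i^z|^{2\ell}}=O_P\Big(\frac N{d^{\ell+1}}\Big)=o_P(1).$$
So $\|H-\tilde g\|_*=o_P(1)$, where $\tilde g_t$ is the Taylor polynomial of $H_t$ of degree $\ell$ at the origin. We have two orthogonal decompositions:
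$$\mathcal E(\hat s)=\|\hat s-(H,-z)\|_*^2+\|H-\nabla\log\nu\|_*^2,$$
$$\|\tilde g-\nabla\log\nu\|_*^2=\|\tilde g-g\|_*^2+\mathcal E_\ell .$$
By (15), both $\|\hat s-(H,-z)\|_*$ and $\|\tilde g-g\|_*$ are $o_P(1)$. Hence $\|\hat s-s^{(\ell)}\|_*=o_P(1)$.

*Step 5: the sampler.* Let $\mathbb P$ be the law of the reversed forward path $(x(T-r))_{r\le T}$. Since $\mathbb S$ is reversible,
$$\frac{d\mathbb P}{d\mathbb S}=\frac{d\nu}{d\gamma_k}(y_T)>0 .$$
The measure $\mathbb Q_{s^{(\ell)}}$ is the product of a $k$-dimensional path measure and a stationary law in $z$. By Lemma 1, the first factor is absolutely continuous with respect to the $k$-dimensional stationary law. Thus $d\mathbb Q_{s^{(\ell)}}/d\mathbb P$ is an integrable function of the $y$-path that does not depend on $d$. Consequently, $\mathbb P(E_d)\to0$ implies $\mathbb Q_{s^{(\ell)}}(E_d)\to0$ for any sequence of events $E_d$.

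Apply (6) with $s=s^{(\ell)}$ and $s'=\hat s$. We have $\mathbb E_{\mathbb P}I_T=\|\hat s-s^{(\ell)}\|_*^2=o_P(1)$. So $\mathbb Q_{s^{(\ell)}}(I_T\ge\eta)=o_P(1)$ for every $\eta>0$. Letting $\eta\to0$ completes the proof. ∎

### A.3 The Modes Shift Law

From here on, all constants are universal. At noise level $t$, put $\xi=y+\mu e^{-t}$ and $a=a_t=2\mu e^{-t}$. Then $\xi=G+a\chi$, where $\chi$ is an independent Bernoulli($q$) label. The score is $-\xi+D_a(\xi)$, with
$$D_a(\xi)=\mathbb E[a\chi\mid\xi]=a\,S\Big(a\xi-\frac{a^2}2-\log\frac{1-q}q\Big),\qquad S(z)=\frac{e^z}{1+e^z}.$$
Hence $g_t(y)=-\xi+f_t(\xi)$, where $f_t$ attains the minimum in
$$\mathcal J_\ell(a)=\min_{\deg f\le\ell}\Big\{(1-q)\,\mathbb Ef(G)^2+q\,\mathbb E\big(f(a+G)-a\big)^2\Big\}.$$
The objective equals $\mathbb E(f(\xi)-a\chi)^2$, which is at least $\mathbb E(f-D_a)^2(\xi)$. Therefore
$$\mathcal E_\ell\le\int_0^T\mathcal J_\ell(a_t)\,dt\le\int_0^{2\mu}\mathcal J_\ell(a)\,\frac{da}a. \tag{16}$$
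In the variable $\xi$, the polynomial sampler is
$$d\xi_r=\big[-\xi_r+2f_{T-r}(\xi_r)\big]dr+\sqrt2\,dB_r,\qquad\xi_0\sim\mathcal N(\mu e^{-T},1). \tag{17}$$
Its output satisfies $y>0$ exactly when $\xi_T>\mu$.

**Lemma 5 (low degree).** *There is $C_0\ge1$ such that, for $\ell\ge3$, integers $0\le j\le\ell/2$ and $a^2\ge\ell^2/(j+1)$,*
$$\mathcal J_\ell(a)\le a^2\Big(\frac{C_0\ell}{a^2}\Big)^{\ell-j}+q\,a^2\Big(\frac{C_0\ell^2}{(j+1)a^2}\Big)^{j+1}. \tag{18}$$
*If $3\le\ell\le\Lambda$, then $\int_0^{2\mu}\mathcal J_\ell(a)\,da/a\le CqM$.*

*Proof.* Let $P(v)=\sum_{i=0}^j\binom\ell iv^{\ell-i}(1-v)^i$. Then $P(0)=0$, $P(1)=1$, and
$$P'(v)=(\ell-j)\binom\ell j\,v^{\ell-j-1}(1-v)^j,\qquad(\ell-j)\binom\ell j=(j+1)\binom\ell{j+1}.$$
Integrating from $0$ and from $1$ gives
$$|P(v)|\le4^\ell\big(|v|^{\ell-j}+|v|^\ell\big),\qquad|P(1+v)-1|\le\Big(\frac{e\ell\,|v|}{j+1}\Big)^{j+1}e^{\ell|v|}.$$
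Take $f(\xi)=aP(\xi/a)$ and recall that $\mathbb EG^{2i}\le(2i)^i$. The first term of (18) follows from the first bound, since $a^2\ge\ell$ and $\ell\le2(\ell-j)$. For the second term, Cauchy–Schwarz and $\ell^2/a^2\le j+1$ give
$$\mathbb E\big[G^{2(j+1)}e^{2\ell|G|/a}\big]\le(4(j+1))^{j+1}\sqrt2\,e^{4\ell^2/a^2}\le(C(j+1))^{j+1}.$$
This proves (18).

The choice $f=0$ gives $\mathcal J_\ell(a)\le qa^2$, so the integral is at most $2q\mu^2$. Put $x=\Lambda/\ell\ge1$ and $M_\infty=\ell q^{-1/\ell}=\ell e^x$. It remains to bound the integral over $(0,\infty)$ by $CqM_\infty$. In each case below we choose $a_0^2=O(M_\infty)$, and the range $(0,a_0]$ contributes at most $qa_0^2/2$.

*Case $e^x\le\ell$.* Take $j=\lfloor\ell e^{-x}\rfloor\in[1,\ell/2]$. Then $\ell^2/(j+1)\le M_\infty$, and
$$q^{-1/(\ell-j)}=\exp\Big(x+\frac{xj}{\ell-j}\Big)\le\exp(x+2xe^{-x})\le e^{x+1}.$$
Let $a_0^2=eC_0M_\infty$. For $a\ge a_0$, (18) gives
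$$\mathcal J_\ell(a)\le qa^2\big[(a_0/a)^{2(\ell-j)}+(a_0/a)^{2(j+1)}\big]\le2qa_0^4/a^2 .$$
This range contributes at most $qa_0^2$.

*Case $e^x>\ell$.* Now $M_\infty>\ell^2$. Let $a_0^2=C_0M_\infty$ and $a_1^2=C_0\ell q^{-1/(\ell-2)}$. On $[a_0,a_1]$, take $j=0$ to get
$$\mathcal J_\ell(a)\le qa_0^4/a^2+C_0q\ell^2 .$$
Since $\log(a_1/a_0)=\Lambda/(\ell(\ell-2))\le3\Lambda/\ell^2$, this range contributes at most $qa_0^2+3C_0q\Lambda$. On $[a_1,\infty)$, take $j=1$ to get
$$\mathcal J_\ell(a)\le C_0q\ell\,(a_1/a)^{2(\ell-2)}+qa_0^4/a^2 .$$
This range contributes at most $C_0q\ell+qa_0^2$. Finally, $\ell\le\Lambda\le M_\infty$. ∎

**Lemma 6 (high degree).** *If $q$ is small and $\ell\ge C\Lambda(\log\Lambda)^4$, then $\mathcal E_\ell\le Cq\Lambda^{-3}$ for all $\mu$ and $T$.*

*Proof.* Let $J=\lceil\Lambda\rceil$ and $a_2^2=4e^2C_0J$. For $a\ge a_2$, apply (18) with degree $2J$ and $j=J$. This gives $\mathcal J_\ell(a)\le2q^2a_2^4/a^2$. So these noise levels contribute at most $q^2a_2^2\le Cq\Lambda^{-3}$ to $\mathcal E_\ell$. For $a\le a_2$, we approximate $S$ first by a band-limited function and then by a polynomial.

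*A band-limited kernel.* Let $\tilde S=S+q$ and $\omega(z)=\min\{|z|,\Lambda\}$. Since $S(z+z')\le e^{|z'|}S(z)$ and $q\le\tilde S\le2$,
$$\tilde S(z+z')\le2e^{\omega(z')}\tilde S(z). \tag{19}$$
With $\operatorname{sinc}z=\sin z/z$, let $K(z)=c_K\prod_{i=1}^J\operatorname{sinc}^2(ez/i)$ be a probability density. The product is at least $\frac12$ for $|z|\le\frac14$, so $c_K\le4$. The Fourier transform of $K$ is supported in $[-C\log\Lambda,C\log\Lambda]$. Applying $|\operatorname{sinc}v|\le1/|v|$ to the first $\min\{\lfloor|z|\rfloor,J\}$ factors gives
$$K(z)\le4e^{2-2|z|}\quad(|z|\le J),\qquad K(z)\le4e^{-2J}(J/|z|)^{2J}\quad(|z|>J).$$
Hence $2\int|z|e^{\omega(z)}K(z)\,dz\le C_3$ for some universal $C_3\ge1$.

*Relative approximation.* Let $U$ be convolution with $K(\cdot/h)/h$, where $h\le1$. By (19), any function $F$ with $|F'|\le A\tilde S$ satisfies $|(I-U)F|\le C_3hA\tilde S$. For real $z$ and complex $|z'|\le1$, we have $|S(z+z')|\le e^2S(z)/\cos1\le14S(z)$. Cauchy's estimate then gives $|S^{(i)}|\le14\,i!\,S$. Since $U$ commutes with differentiation,
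$$|(I-U)^iS|\le14\,(C_3hi)^i\,\tilde S .$$
Choose $i=\lceil2\log\Lambda\rceil+3$ and $h=1/(eC_3i)$, and put $F=S-(I-U)^iS$. Then
$$|F-S|\le\Lambda^{-2}\tilde S,\qquad|F|\le2 .$$
The function $F$ is $U$ applied to a bounded function. Its spectrum therefore lies in $[-W,W]$ with $W\le C(\log\Lambda)^2$. Bernstein's inequality for band-limited functions gives $|F^{(\ell)}|\le2W^\ell$.

*Polynomial approximation.* Replace $S$ by $F$ in the formula for $D_a$, and let $f$ be the Taylor polynomial of the result, of degree $\ell-1$ at $\xi=0$. Since $\mathbb ED_a(\xi)=aq$ and $S\le1$, the replacement has mean square error at most $4a^2q\Lambda^{-4}$. For $a\le a_2\le\sqrt\ell$, we have $(\mathbb E\xi^{2\ell})^{1/2}\le(3\sqrt\ell)^\ell$. So the Taylor remainder has $L^2$ norm at most
$$\frac{2a\,(aW)^\ell(3\sqrt\ell)^\ell}{\ell!}\le2a\Big(\frac{3e\,aW}{\sqrt\ell}\Big)^\ell\le2ae^{-\ell}\le2aq ,$$
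by the assumption on $\ell$. Thus $\mathbb E(f-D_a)^2\le Ca^2q\Lambda^{-4}$. Integrating against $da/a$ over $(0,a_2]$ gives $Cq\Lambda^{-3}$. ∎

**Proof of Theorem 2.** The hypotheses give $\mu e^{-T}\le q$, and hence $D_{\rm KL}(p_T\|\gamma_d)\le q^2/2$ by convexity. For $C_1\ge4$, the true mass $q_*=p_0(y>0)$ satisfies $|q_*-q|\le e^{-\mu^2/2}\le q^2$. By Theorem 1,
$$\Pr(\text{no explosion},\ \xi_T>\mu)-o_P(1)\ \le\ \hat q\ \le\ \Pr(\text{explosion, or }\xi_T>\mu)+o_P(1), \tag{20}$$
where the probabilities refer to (17).

*(i) Upper bound on $\hat q$.* By Lemma 5, $\int_0^T\|f_t\|_2^2\,dt\le C_4qM$ for some $C_4\ge1$. Gaussian hypercontractivity [22] gives $\|f\|_p^2\le p^\ell\|f\|_2^2$ for polynomials of degree at most $\ell$ and $p\ge2$. Apply Lemma 2 in dimension one, with
$$L=\ell,\qquad\delta=C_4qM,\qquad\lambda=\varepsilon M,\qquad A=(\mu,\infty).$$
Since $\ell\ge3$, a sufficiently small universal $\varepsilon\le\frac18$ satisfies
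$$\frac{\ell p_*}2=\frac{\ell q^{-1/\ell}}{2e}\Big(\frac\varepsilon{C_4}\Big)^{1/\ell}\ge\frac M{2e}\Big(\frac\varepsilon{C_4}\Big)^{1/3}\ge4\varepsilon M .$$
Also $\gamma_1(A)\le e^{-\mu^2/2}\le e^{-4\varepsilon M}$. With $x=\Lambda/\ell\ge1/c_1$, we have $q^{-1/\ell}=e^x$ and $\ell q^{-1/\ell}=\Lambda e^x/x$. So we can choose $c_1$ small and $C_1$ large to ensure $p_*\ge2$ and $\varepsilon M\ge10\Lambda$. Lemma 2 then gives
$$\Pr(\text{explosion, or }\xi_T>\mu)\le3e^{-\varepsilon M}<e^{-\varepsilon M/2}\le q^5. \tag{21}$$

*Lower bound on $\hat q$.* Let $\mathbb M$ be the reverse process of the rare component alone. It solves (17) with $f_t\equiv a_t$, starting from $\mathcal N(a_T,1)$, and its marginals are $\mathcal N(a_t,1)$. Since $\mathbb M(\xi_T>\mu)>\frac12$, the event $E=\{\sup|\xi|<R,\ \xi_T>\mu\}$ has $\mathbb M(E)\ge\frac12$ for large $R$. Stop both processes when $|\xi|\ge R$. By Lemma 1, the KL divergence of $\mathbb M$ relative to (17) is then at most
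$$\frac12+\int_0^T\mathbb E\big(f_t(a_t+G)-a_t\big)^2dt\le\frac12+\frac1q\int_0^T\mathcal J_\ell(a_t)\,dt\le CM .$$
By data processing, the same divergence is at least $\mathbb M(E)\log(1/\Pr(E))-\log2$. Hence, for large $C_2$,
$$\Pr(\text{no explosion},\ \xi_T>\mu)>e^{-C_2M}. \tag{22}$$
Combining (20)–(22) gives $e^{-C_2M}\le\hat q\le e^{-\varepsilon M/2}$ with high probability.

*The KL divergence.* Theorem 1 gives $\mathcal E(\hat s)\to\mathcal E_\ell$. The upper bound follows from (7), (16) and Lemma 5. For the lower bound, data processing gives
$$D_{\rm KL}(p_0\|\hat Q)\ge q_*\log\frac{q_*}{\hat q}-q_*\ge\frac q2\Big(\frac{\varepsilon M}2-\Lambda-2\Big)\ge\frac\varepsilon8\,qM .$$
Set $c_2=\varepsilon/8$. Decreasing $c_1$ and increasing $C_1$ once more ensures $c_2M\ge5\Lambda$. This proves (i).

*(ii)* Use (18) with degree $3$ and $j=1$ when $a^2\ge9/2$, and $\mathcal J_\ell(a)\le a^2$ otherwise. This gives $\mathcal J_\ell(a)\le C/a^2$ for all $a>0$ and $\ell\ge3$. The perturbed rare component has density at most $p_t/q$. By Lemma 1 and data processing, the divergence in question is at most
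$$\frac2q\,\|\hat s-s^{(\ell)}\|_*^2+\frac2q\int_0^{t_0}\mathcal J_\ell(a_t)\,dt\le o_P(1)+\frac C{q\,a_{t_0}^2}.$$

*(iii)* By (7), Theorem 1 and Lemma 6, $D_{\rm KL}(p_0\|\hat Q)\le Cq\Lambda^{-3}$ with high probability. The KL divergence dominates the squared Hellinger distance, so $(\sqrt{\hat q}-\sqrt{q_*})^2\le Cq\Lambda^{-3}$. Thus $|\hat q/q-1|\le C\Lambda^{-3/2}\le1/\Lambda$ when $q_0$ is small. ∎

**Proof of Corollary 1.** The $i$th coordinate of the score depends only on $y_i$. Under a product measure, conditioning on $y_i$ maps a polynomial of degree at most $\ell$ to a polynomial in $y_i$ of degree at most $\ell$, and it does not increase the error. So the polynomial sampler consists of $k$ independent copies of (17).

Let $A=\{y_i\le0\text{ for all }i\le k\}$. By (21) and Theorem 1, $\hat Q(A)\ge1-kq^5-o_P(1)$, which exceeds $1-q$ with high probability. On the other hand, $p_0(A)\le(1-q/2)^k\le q$. ∎

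**Proof of Corollary 2.** Let $T_1=T-t_1=\log(\mu_1/q)$. As $\mu\to\infty$, each moment of $\nu_{t_1+t}$ converges, uniformly for $t\in[0,T_1]$, to the corresponding moment at time $t$ of the mixture (4) with parameter $\mu_1$. The coefficients of the polynomial scores therefore converge uniformly as well.

Apply (6) in dimension one on $[0,T_1]$, with $s$ the polynomial score of that Gaussian mixture and $s'_t=g_{t_1+t}$. Then $I_{T_1}\to0$ on every continuous path. So the strict inequalities in (21) and (22), with $M=\ell q^{-1/\ell}$, also hold for the sampler of $s'$ when $\mu$ is large. Theorem 1 transfers them to the trained network. ∎

### A.4 Algorithm-Independent Erasure

**Proof of Theorem 3(i).** Assume (8) with $k=0$, and put $f_t(x)=s_t(x)+x$. We first bound $f$ under the common component.

The ratio $H_t=p_t/\gamma_d\ge1-q$ is smooth for $t>0$ and solves $\partial_tH=\Delta H-x\cdot\nabla H$. Under $\mathbb S$, Itô's formula gives
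$$d\log H_{T-r}(Y_r)=\sqrt2\,\nabla\log H\cdot dB_r-|\nabla\log H|^2\,dr .$$
Jensen's inequality gives $\mathbb E\log H_T(Y_0)\le0$, and $\log H\ge\log(1-q)$ everywhere. By localization and monotone convergence,
$$\int_0^T\|\nabla\log H_t\|_2^2\,dt\le\log\frac1{1-q}\le2q .$$
Since $f_t=(s_t-\nabla\log p_t)+\nabla\log H_t$ and $\gamma_d\le2p_t$, we obtain
$$\int_0^T\|f_t\|_2^2\,dt\le4(\mathcal E(s)+q).$$

Each $f_t$ has the form in Lemma 3, with $\varrho=d^{-1/3}$, $|\beta_i|\le2$ and $\sum_i|c_i|^2\le4|\theta(t)|^2/m$. If $m\le d^\kappa$, then $m\varrho^L\le\frac12$, and part (b) gives $\sum_i|c_i|^2\le C^L\|f_t\|_2^2$. If $m>d^\kappa$, then the norm hypothesis gives
$$\int_0^T(1+m\varrho^L)\sum_i|c_i|^2\,dt\le8d^{-\kappa}\int_0^T|\theta(t)|^2dt\le8q .$$
In both cases, part (a) yields, after enlarging $C$,
$$\int_0^T\|f_t\|_p^2\,dt\le p^LC^L(\mathcal E(s)+q)\qquad(p\ge2).$$
Apply Lemma 2 with $\lambda=1$. Here $p_*=(eC)^{-1}(\mathcal E(s)+q)^{-1/L}$, which is at least $2$ when $c$ is small. Since $e^{3/2}<5$, the claim follows. ∎

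**Proof of Theorem 3(ii).** Put $y=v^\top x$ and $a=\mu e^{-t}$. As in Appendix A.3, a score of the form $-x+F(x)v$ has mean square error at time $t$ at most
$$(1-q)\,\mathbb E_{\gamma_d}F^2+q\,\mathbb E_{\mathcal N(av,I_d)}(F-a)^2. \tag{23}$$
For $a\le q^{-1/4}$, take $F=0$. These times contribute at most $\sqrt q/2$ to the loss.

For $a>q^{-1/4}$, use $b$ and $\rho$ from Appendix A.2, and define
$$\Psi_2(\rho)=\mathbb E_u\,\partial_b^2\psi=\frac{\mathbb E_u\,\varphi(b/\rho)}\rho,\qquad\Psi_3(\rho)=-\mathbb E_u[b\,\partial_b^3\psi]=\frac{\mathbb E_u[b^2\varphi(b/\rho)]}{\rho^3}.$$
Uniformly in $t$, both functions are bounded below by a positive constant on $[1,\sqrt2]$, and $|\Psi_j|+|\Psi_j'|\le C(1+\rho^{-4})$. Let $\rho_a=\sqrt{1+a^2/d}\in[1,\sqrt2]$ and
$$F(x)=\frac{3y^2}a\,\frac{\Psi_2(\rho)}{\Psi_2(\rho_a)}-\frac{2y^3}{a^2}\,\frac{\Psi_3(\rho)}{\Psi_3(\rho_a)}.$$
Under $\gamma_d$, we have $\mathbb EF^2\le C/a^2$. Under $\mathcal N(av,I_d)$, every fixed $L^p$ norm of $\rho-\rho_a$ is $O(d^{-1/2})$. So $F$ is within $Ca/\sqrt d$ of $3y^2/a-2y^3/a^2$ in $L^2$, and this cubic is within $C/a$ of $a$. Hence (23) is at most $C/a^2+Cqa^2/d$. Its integral against $da/a$ over $[q^{-1/4},\sqrt d]$ is at most $C\sqrt q$.

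By (9) and (10), the field $-x+F(x)v$ equals $\mathbb E[A_t(w,u)\,\sigma(w^\top x+b)]$ for a coefficient $A_t$ with
$$(\mathbb E|A_t|^4)^{1/2}\le C\big(d^2+d^3a^{-2}\mathbf 1_{\{a\ge1\}}\big).$$
Take $\theta_i(t)=A_t(w_i,u_i)/\sqrt m$. The expected squared $\|\cdot\|_*$ distance between this network and $-x+Fv$ is at most $C(Td^2+d^3)/m\le C/d$. By Markov's inequality, the squared distance is at most $d^{-1/2}\le\sqrt q$ with probability $1-O(d^{-1/2})$. Therefore $\mathcal E(s)\le C\sqrt q$ with high probability. ∎
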